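# GENERALIZED GRADIENTS AND SMOOTH APPROXIMATION IN WEAKLY COMPACTLY GENERATED ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Generalized gradients are meant to carry, for a nondifferentiable function, the information that the derivative carries for a smooth one. If $f$ is a continuous real function on an open subset $\Omega$ of a real Banach space $E$, its Clarke subgradients [**1**] form the set

$$\partial f(x)=\{v\in E^*:\langle v,y\rangle\le f^{\uparrow}(x;y)\text{ for all }y\in E\},$$

where

$$f^{\uparrow}(x;y)=\sup_{r>0}\ \limsup_{x'\to x,\ t\searrow0}\ \inf_{\|y'-y\|<r}\frac{f(x'+ty')-f(x')}{t}.$$

The function is *directionally Lipschitz* at $x$ with respect to $y$ when

$$f^{+}(x;y):=\limsup_{x'\to x,\ y'\to y,\ t\searrow0}\frac{f(x'+ty')-f(x')}{t}<\infty .$$

For $y=0$ this means that $f$ is Lipschitz near $x$. Treiman showed that in every Banach space both properties amount to convex constraints on nearby subgradients.

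THEOREM 1. [**17**] *A continuous function $f$ is directionally Lipschitz at $x$ with respect to $y$ if and only if $\langle v,y'\rangle$ is bounded above for $v\in\partial f(x')$ and $(x',y')$ near $(x,y)$.*

In $\mathbf R^n$ much more is true. The gradient of a mollification of $f$ obeys every closed convex constraint that the nearby subgradients of $f$ obey; see [**2**] for Lipschitz functions. A nonsmooth function can therefore be replaced by a smooth one without losing the bounds in Theorem 1. The question considered here is whether this remains possible in infinite dimensions.

Smooth partitions of unity exist on many spaces [**8**], but they give no bound on the derivative. The basic result with a bound is due to Hájek and Johanis, following Fry [**6**].

THEOREM 2. [**9**] *If $E^*$ is separable, there is a constant $C$ such that every $L$-Lipschitz real function on $E$ is a uniform limit of $CL$-Lipschitz $C^1$ functions.*

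The factor $C$ can be removed in Hilbert spaces [**14**] and in $c_0(\Gamma)$ [**9**]. Wang [**18**] has recently treated a class that includes $\ell_{2m}(\Gamma)$. In any separable space the factor can be removed if Gateaux differentiability suffices [**12**]. See [**4**] for the role of this constant in approximation with boundary values.

For nonseparable spaces the method of [**9**] needs a bi-Lipschitz embedding into some $c_0(\Gamma)$. Even a Hilbert space of large density has no such embedding [**15**]. A version of Theorem 2 for smooth weakly compactly generated (WCG) spaces, again with a loss in the constant, was announced in [**7**]. That argument was later found to have a gap, and we do not use it.

We obtain a substitute for mollification in every WCG Asplund space. This class contains all reflexive spaces, of any density, and all spaces with separable dual. Let $B^*$ be the closed unit ball of $E^*$ and let $B(x,r)$ denote an open ball. Write $\partial_r f(x)$ for the weak* closed convex hull of $\partial f(\Omega\cap B(x,r))$. Throughout, $C^1$ means continuously Fréchet differentiable.

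THEOREM 3. *Let $E$ be a* WCG *Asplund space, let $\Omega\subset E$ be open, and let $f:\Omega\to\mathbf R$ and $\epsilon:\Omega\to(0,\infty)$ be continuous. There is a $C^1$ function $g$ on $\Omega$ such that, for every $x\in\Omega$,*

$$|g(x)-f(x)|\le\epsilon(x)\quad\text{and}\quad g'(x)\in\partial_{\epsilon(x)}f(x)+\epsilon(x)B^*. \tag{1.1}$$

Consequently Theorem 2 holds in these spaces with $C=1$, for every equivalent norm. Whitney's $C^1$ extension theorem holds in them as well. Among WCG spaces each of these statements characterizes the Asplund property. We do not decide what happens in Asplund spaces that are not WCG.

The main work is in Section 2. There we show that a norm, or any continuous support function, can be replaced locally by the maximum of finitely many linear functionals while distances measured along paths are nearly preserved. Section 3 treats Lipschitz functions and the extension theorem. Section 4 completes the proof of Theorem 3 and returns to directionally Lipschitz functions.

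**2. Relations between support functions and paths.** For a nonempty weak* closed convex set $K\subset E^*$ put $\sigma_K(v)=\sup_{k\in K}\langle k,v\rangle$. A function $f$ is *$K$-Lipschitz* on $U$ if

$$f(y)-f(x)\le\sigma_K(y-x)\quad\text{for }x,y\in U.$$

When $U$ is open and convex and $f$ is continuous,

$$f\text{ is }K\text{-Lipschitz on }U\iff\partial f(U)\subset K. \tag{2.1}$$

The forward implication follows from $f^\uparrow(x;\cdot)\le\sigma_K$. The converse follows from Zagrodny's mean value theorem [**19**]. For $x\ne y$ in $U$, that theorem provides $v_n\in\partial f(U)$ with $\liminf\langle v_n,y-x\rangle\ge f(y)-f(x)$. In particular $\partial f(U)\neq\emptyset$.

For the rest of this section $K$ is weak* compact. After scaling we may assume that $K\subset B^*$. A *path* is a continuous piecewise affine map $x:[0,T]\to E$. Its length is denoted by $\ell(x)$.

*Definition 1.* A *$K$-field* is a locally finite open cover $(V_i)$ of $E$ together with functionals $k_i\in K$. We put

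$$p(z,v)=\max\{\langle k_i,v\rangle:z\in V_i\},\qquad I_p(x)=\int_0^Tp(x(t),x'(t))\,dt.$$

The field has *accuracy* $(\epsilon,\delta)$ if every path $x$ from $a$ to $b$ satisfies

$$\sigma_K(b-a)\le I_p(x)+\epsilon\,\ell(x)+\delta. \tag{2.2}$$

The function $p(\cdot,v)$ is lower semicontinuous, so the integral exists. It is unchanged by increasing reparametrizations. Adding pairs $(V_i,k_i)$ to a field can only increase $p$.

We begin with the separable case.

LEMMA 1. *If $E^*$ is separable, there are $K$-fields of every accuracy.*

*Proof.* The space $E^*$ has an equivalent dual locally uniformly rotund norm $|\cdot|$ [**3**, Chapter II]. Scale it so that $|k|\le1$ on $K$, and let

$$N(v)=\max_{k\in K}\,(\langle k,v\rangle-\delta|k|^2).$$

Then $\sigma_K-\delta\le N\le\sigma_K$. Suppose that $v_n\to v$ and that $k_n$ and $k$ are corresponding maximizers. Comparison with $(k_n+k)/2$ gives

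$$2|k_n|^2+2|k|^2-|k_n+k|^2\to0,$$

so $k_n\to k$ in norm. Hence the convex function $N$ is $C^1$, and $N'$ takes its values in $K$.

Let $(a_m)$ be dense in $E$ and put

$$O_m=\{z:\|z-a_j\|>\delta\text{ for all }j<m\}.$$

These open sets form a locally finite family, and $O_1=E$. Consider each of the maps $z\mapsto N'(z-a_m)$ and $z\mapsto N'(a_m-z)$. Choose a locally finite open cover of $E$ on whose members the map oscillates by at most $\epsilon$. Attach to each member one value taken there, and intersect the member with $O_m$. All the resulting pairs together form a $K$-field $p$. For $z\in O_m$,

$$\max\{\langle N'(z-a_m),v\rangle,\ \langle N'(a_m-z),v\rangle\}\le p(z,v)+\epsilon\|v\|. \tag{2.3}$$

Given a path from $a$ to $b$, let $m$ be the least index for which $\|x(u)-a_m\|\le\delta$ at some time $u$. The whole path lies in $O_m$. Differentiate $-N(a_m-x(t))$ on $[0,u]$ and $N(x(t)-a_m)$ on $[u,T]$. By (2.3),

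$$N(a_m-a)+N(b-a_m)\le I_p(x)+\epsilon\ell(x)+2\delta.$$

The left side is at least $\sigma_K(b-a)-2\delta$. Thus $p$ has accuracy $(\epsilon,4\delta)$. ∎

The general case is proved by induction on the density of $E$. A *shrinking Markushevich basis* is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ whose two halves span norm dense subspaces of $E$ and $E^*$. A Banach space has such a basis if and only if it is WCG and Asplund [**10**, Chapter 6].

The next lemma is the usual Amir–Lindenstrauss construction, arranged to respect $K$.

LEMMA 2. *Suppose that $E$ has a shrinking Markushevich basis of uncountable cardinality $\kappa$. There are projections $P_\alpha$, $0\le\alpha\le\kappa$, of norm at most one such that*

(i) *$P_\alpha P_\beta=P_{\min(\alpha,\beta)}$ and $P_\kappa=I$,*

(ii) *$P_\alpha^*K\subset K$,*

(iii) *the maps $\alpha\mapsto P_\alpha z$ and $\alpha\mapsto P_\alpha^*k$ are norm continuous for all $z\in E$ and $k\in E^*$,*

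(iv) *for $\alpha<\kappa$ the space $E_\alpha=P_\alpha E$ has a shrinking Markushevich basis of cardinality less than $\kappa$.*

*Proof.* Every $k\in E^*$ has countable support $\{\gamma:\langle k,e_\gamma\rangle\ne0\}$. For each finite rational combination $v$ of the $e_\gamma$, including $0$, choose $k_v\in K$ and $n_v\in B^*$ with

$$\langle k_v,v\rangle=\sigma_K(v),\qquad\langle n_v,v\rangle=\|v\|.$$

Call $S\subset\Gamma$ saturated if it contains the supports of $k_v$ and $n_v$ whenever $v$ is supported in $S$. Identify $\Gamma$ with $\kappa$, and let $S_\alpha$ be the least saturated set containing $\{\gamma:\gamma<\alpha\}$. These sets increase, and at a limit ordinal $S_\alpha$ is the union of its predecessors. Also $|S_\alpha|\le\max(|\alpha|,\aleph_0)$.

If $v$ is a rational combination supported in $S_\alpha$ and $w$ is a combination supported outside $S_\alpha$, then

$$\|v\|=\langle n_v,v+w\rangle\le\|v+w\|,\qquad \sigma_K(v)=\langle k_v,v+w\rangle\le\sigma_K(v+w).$$

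Restriction of coordinates to $S_\alpha$ therefore extends to a projection $P_\alpha$ with $\|P_\alpha\|\le1$ and $\sigma_K\circ P_\alpha\le\sigma_K$. This gives (i) and (ii). Property (iii) holds for the vectors $e_\gamma$ and $e^*_\gamma$, and so in general by density. For (iv), restrict the part of the system indexed by $S_\alpha$ to $E_\alpha$. ∎

In the next two lemmas we keep these projections and write

$$Q_\alpha=I-P_\alpha,\qquad d_\alpha(z)=\operatorname{dist}(z,E_\alpha).$$

As functions of $\alpha$, $d_\alpha(z)$ is nonincreasing and $\sigma_K(P_\alpha v)$ is nondecreasing. Both are continuous. Moreover,

$$|\langle k,Q_\alpha z\rangle|\le2d_\alpha(z)\quad\text{for }k\in B^*. \tag{2.4}$$

*Definition 2.* Fix $c,\delta>0$. A pair $(y,\theta)\in E\times[0,\infty)$ is *critical* if there are $k\in B^*$ and $\alpha_0<\kappa$ such that $d_{\alpha_0}(y)\ge\delta$ and

$$\langle k,Q_{\alpha+1}y\rangle\ge c\,d_\alpha(y)-\theta\quad\text{for }\alpha_0\le\alpha<\kappa.$$

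LEMMA 3. *There is a positive $c$-Lipschitz function $\eta$ on $E$ such that no pair $(y,3\eta(y))$ is critical.*

*Proof.* We first show that critical pairs $(y_n,\theta_n)$ cannot converge to a pair $(z,0)$. Suppose they do, with witnesses $k_n$ and $\alpha_n$. For large $n$ we have $d_{\alpha_n}(z)\ge\delta/2$. By continuity there is a largest $\bar\alpha<\kappa$ with $d_{\bar\alpha}(z)\ge\delta/2$, and eventually $\alpha_n\le\bar\alpha$. A weak* cluster point $k$ of $(k_n)$ then satisfies

$$\langle k,Q_{\alpha+1}z\rangle\ge c\,d_\alpha(z)\quad\text{for }\bar\alpha\le\alpha<\kappa. \tag{2.5}$$

Let $\lambda$ be the least ordinal with $z\in E_\lambda$, so that $\bar\alpha<\lambda\le\kappa$. If $\lambda=\alpha+1$, the left side of (2.5) is zero and the right side is positive. Hence $\lambda$ is a limit ordinal.

For $\bar\alpha\le\alpha<\lambda$, the functional $(P_\lambda^*-P_{\alpha+1}^*)k$ vanishes on $E_\alpha$. Its value at $z$ is the left side of (2.5). Since $d_\alpha(z)>0$, it follows that

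$$\|P_\lambda^*k-P_{\alpha+1}^*k\|\ge c.$$

This contradicts Lemma 2(iii).

Consequently the function

$$\Theta(y)=\min\bigl\{1,\ \inf\{\theta:(y,\theta)\text{ is critical}\}\bigr\}$$

is locally bounded away from zero. Take $\eta(y)=\inf_z\bigl(\Theta(z)/4+c\|y-z\|\bigr)$. ∎

LEMMA 4. *Let $0<\epsilon\le1$ and $\delta>0$. There is a map $\beta:E\to[0,\kappa)$, locally bounded by ordinals less than $\kappa$, such that every path from $a$ to $b$ satisfies*

$$\sigma_K(b-a)\le\int_0^T\sigma_K\bigl(P_{\beta(x(t))}x'(t)\bigr)\,dt+\epsilon\ell(x)+4\delta. \tag{2.6}$$

*Proof.* Apply Lemma 3 with $c=\epsilon/4$, and let $\beta(z)$ be the least $\alpha$ with $d_\alpha(z)\le\eta(z)$. For each $z$ the strict inequality $d_\alpha(z)<\eta(z)$ holds for some $\alpha<\kappa$, and it persists near $z$. This gives the local bound. The sets $\{\beta\le\alpha\}=\{d_\alpha\le\eta\}$ are closed. Hence $z\mapsto\sigma_K(P_{\beta(z)}v)$ is lower semicontinuous and the integral exists.

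Suppose that (2.6) fails for a path parametrized by arc length. Choose $k\in K$ with $\langle k,b-a\rangle=\sigma_K(b-a)$ and put

$$G(t)=\langle k,x(t)\rangle-\int_0^t\sigma_K\bigl(P_{\beta(x(s))}x'(s)\bigr)\,ds-\epsilon t.$$

Pass to a subinterval $[s,t]$ on which the increment $G(t)-G(s)$ is largest, and call it $[0,T]$ again. Then

$$G(T)-G(0)>4\delta,\qquad G(0)\le G(u)\le G(T)\quad\text{for }0\le u\le T. \tag{2.7}$$

If $\beta(x(\cdot))\ge\alpha$ on an interval $(s,t)$, the integrand there is at least $\langle k,P_\alpha x'\rangle$. In that case

$$G(t)-G(s)\le\langle k,Q_\alpha(x(t)-x(s))\rangle-\epsilon(t-s). \tag{2.8}$$

Let $\alpha_0$ be the least value of $\beta$ along the path. By (2.4), (2.7) and (2.8), one endpoint $y$ has $d_{\alpha_0}(y)\ge\delta$.

Assume first that $y=x(T)$. For $\alpha_0\le\alpha<\kappa$, let $u$ be the last time at which $\beta(x(u))\le\alpha$, and put $\tau=T-u$. Then

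$$d_\alpha(x(u))\le\eta(x(u))\le\eta(y)+c\tau,$$

and hence $d_\alpha(y)\le\eta(y)+2\tau$. On $(u,T]$ we have $\beta\ge\alpha+1$. Therefore

$$0\le G(T)-G(u)\le\langle k,Q_{\alpha+1}y\rangle+2\bigl(\eta(y)+c\tau\bigr)-4c\tau.$$

Combining the last two estimates gives

$$\langle k,Q_{\alpha+1}y\rangle\ge2c\tau-2\eta(y)\ge c\,d_\alpha(y)-3\eta(y).$$

Thus $(y,3\eta(y))$ is critical, contrary to Lemma 3.

If $y=x(0)$, let $u$ be the first time at which $\beta(x(u))\le\alpha$, and put $\tau=u$. The same computation, applied to $G(u)-G(0)\ge0$, gives the contradiction with $-k$ in place of $k$. ∎

The coefficient of the integral in (2.6) is exactly one. This is what allows the induction to continue through all cardinals without a growing constant.

THEOREM 4. *Let $E$ be a* WCG *Asplund space and let $K\subset E^*$ be nonempty, convex and weak\* compact. Then there are $K$-fields of every accuracy.*

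*Proof.* We use induction on the cardinality $\kappa$ of a shrinking Markushevich basis. Lemma 1 covers the countable case. Let $\kappa$ be uncountable, fix $\epsilon,\delta\in(0,1]$, and take $\beta$ from Lemma 4.

Choose a locally finite open cover $(V_i)$ of $E$ and ordinals $\beta_i<\kappa$ with $\beta\le\beta_i$ on $V_i$. The function

$$r(z)=\min\bigl\{\delta,\ \max_i\operatorname{dist}(z,E\setminus V_i)\bigr\}$$

is positive and 1-Lipschitz. The sets

$$W_{i,n}=V_i\cap\{r<2^{2-n}\},\qquad n=0,1,2,\dots,$$

form a locally finite open cover of $E$. If $2^{-n}\le r(z)<2^{1-n}$, then $B(z,r(z))\subset W_{i,n}$ for some $i$.

Apply the induction hypothesis to $E_{\beta_i}$ and the set of restrictions of members of $K$, with accuracy $(\epsilon,\epsilon2^{-n})$. Replace each resulting pair $(V,k|_{E_{\beta_i}})$ by $(P_{\beta_i}^{-1}V,P_{\beta_i}^*k)$. By Lemma 2(ii) this gives a $K$-field $p_{i,n}$ on $E$. Since $P_{\beta_i}$ does not increase lengths, every path from $a$ to $b$ satisfies

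$$\sigma_K\bigl(P_{\beta_i}(b-a)\bigr)\le I_{p_{i,n}}(x)+\epsilon\ell(x)+\epsilon2^{-n}. \tag{2.9}$$

Intersect the sets of $p_{i,n}$ with $W_{i,n}$ and collect all the pairs. We obtain a $K$-field $p$ with $p\ge p_{i,n}$ over $W_{i,n}$.

Now cut a given path from $a$ to $b$ into consecutive arcs $x_j$. The arc $x_j$ runs from $z_j$ to $z_{j+1}$ and has length $r(z_j)/2$, except that the last arc may be shorter. There are finitely many arcs, because $r$ has a positive minimum on the path.

The arc $x_j$ and its chord both lie in some $W_{i,n}$ with $2^{-n}\le r(z_j)$. The integral in (2.6), taken along the chord, is therefore at most

$$\sigma_K\bigl(P_{\beta_i}(z_{j+1}-z_j)\bigr)\le I_p(x_j)+\epsilon\ell(x_j)+\epsilon r(z_j),$$

by (2.9). Also $\sum_jr(z_j)\le2\ell(x)+\delta$. Applying (2.6) to the path formed by the chords gives

$$\sigma_K(b-a)\le I_p(x)+4\epsilon\ell(x)+5\delta.$$

Since $\epsilon$ and $\delta$ were arbitrary, the induction is complete. ∎

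**3. The Lipschitz case.** We first produce functions whose subgradients stay close to a continuous map. A $C^1$ function is then obtained as a limit.

*Definition 3.* Let $\epsilon$ be a positive continuous function on an open set $\Omega$. An *$\epsilon$-pair* $(g,\xi)$ on $\Omega$ consists of a locally Lipschitz function $g$ and a norm continuous map $\xi:\Omega\to E^*$ with

$$\partial g(x)\subset\xi(x)+\epsilon(x)B^*\quad\text{for all }x\in\Omega.$$

We need partitions of unity, but not smooth ones. Every open cover of $\Omega$ has a subordinate locally finite partition of unity $(\psi_{n,i})$, $n\ge1$, with two further properties. Each $\psi_{n,i}$ is Lipschitz, and for fixed $n$ the supports are pairwise disjoint.

To see this, use Stone's theorem to refine the cover by countably many disjoint families of open sets $W$. For each family and each positive integer $m$ form the functions

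$$\min\{1,(m\operatorname{dist}(\cdot,E\setminus W)-1)_+\}.$$

Enumerate the resulting families as $(\phi_{n,i})_i$. Put $\phi_n=\sum_i\phi_{n,i}$ and $\psi_{n,i}=\phi_{n,i}\prod_{j<n}(1-\phi_j)$. Near each point of $\Omega$ some $\phi_n$ equals one, so these functions have the required properties.

LEMMA 5. *Let $f$ be continuous on $\Omega$, let $\epsilon$ and $\delta$ be positive continuous functions, and let $\Phi(x)\subset E^*$ be convex for each $x\in\Omega$. Suppose that each point has an open neighborhood $U$ carrying $(\epsilon/2)$-pairs $(g,\xi)$ with $\xi(x)\in\Phi(x)$ and with $\sup_U|g-f|$ arbitrarily small. Then there is an $\epsilon$-pair on $\Omega$ with $|g-f|\le\delta$ and $\xi(x)\in\Phi(x)$.*

*Proof.* Shrink the neighborhoods so that $\epsilon$ and $\delta$ have positive lower bounds on each. Take a partition of unity as above. On the neighborhood containing the support of $\psi_{n,i}$, choose one of the given pairs $(g_{n,i},\xi_{n,i})$ so that

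$$|g_{n,i}-f|\le\delta,\qquad\operatorname{Lip}(\psi_{n,i})\,|g_{n,i}-f|\le2^{-n-1}\epsilon.$$

Put $g=\sum\psi_{n,i}g_{n,i}$ and $\xi=\sum\psi_{n,i}\xi_{n,i}$.

Near a fixed $x$ we have $g=f(x)+\sum\psi_{n,i}\,(g_{n,i}-f(x))$. The sum is finite and runs over those supports that contain $x$. The sum and product rules [**1**, Section 2.3] give

$$\partial g(x)\subset\sum\psi_{n,i}(x)\,\partial g_{n,i}(x)+\sum\bigl(g_{n,i}(x)-f(x)\bigr)\,\partial\psi_{n,i}(x).$$

The first sum lies in $\xi(x)+\frac12\epsilon(x)B^*$. The second has at most one term for each $n$, so it lies in $\frac12\epsilon(x)B^*$. ∎

In Lemmas 6 to 8 the space $E$ is WCG and Asplund.

LEMMA 6. *Let $K$ be nonempty, convex and weak\* compact, and let $f$ be $K$-Lipschitz on $E$. For any constants $\epsilon,\delta>0$ there is an $\epsilon$-pair on $E$ with $|g-f|\le\delta$ and $\xi(E)\subset K$.*

*Proof.* Put $\mu=\epsilon/12$ and take a $K$-field $p$ of accuracy $(\mu,\delta/2)$. Define

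$$h(z)=\inf\{f(x(0))+I_p(x)+\mu\ell(x):x\text{ is a path ending at }z\}.$$

The constant path gives $h\le f$, and (2.2) gives $h\ge f-\delta/2$.

Fix $z_0$ and a ball $B(z_0,2r)$ that meets only finitely many sets of the field. Let $C\subset K$ be the convex hull of the corresponding functionals. Appending a segment to a path shows that $h$ is $(C+\mu B^*)$-Lipschitz on this ball.

Choose a finite dimensional subspace $Z\subset E$ with $\|k\|\le2\|k|_Z\|$ for all $k$ in the span of $C$. On $U=B(z_0,r)$ put

$$\tilde h(z)=\int_Zh(z-w)\rho(w)\,dw,$$

where $\rho$ is a smooth probability density on $Z$ supported near $0$. The function $\tilde h$ is $(C+\mu B^*)$-Lipschitz. It tends to $h$ uniformly on $U$ as the support of $\rho$ shrinks. Its partial derivative along $Z$ is continuous on $U$, so every member of $\partial\tilde h(z)$ restricts to that partial derivative.

Fix $z\in U$, $v\in\partial\tilde h(z)$ and $k\in C$ with $\|v-k\|\le\mu$. Let $z'$ be sufficiently near $z$ and let $v'\in\partial\tilde h(z')$. Then $\|(v'-v)|_Z\|\le\mu/2$. If $k'\in C$ and $\|v'-k'\|\le\mu$, then

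$$\|k'-k\|\le2\|(k'-k)|_Z\|\le5\mu.$$

Thus $\partial\tilde h(z')\subset k+6\mu B^*$ for all $z'$ near $z$.

Combine these locally constant choices of $k$ by a continuous partition of unity. This gives an $(\epsilon/2)$-pair $(\tilde h,\xi)$ on $U$ with $\xi(U)\subset C$. Now apply Lemma 5 to $h$, with $\Phi=K$ and with $\delta/2$ in place of $\delta$. ∎

LEMMA 7. *Let $f$ be locally Lipschitz on $\Omega$ and let $\epsilon$ be positive and continuous. There is an $\epsilon$-pair on $\Omega$ with $|g-f|\le\epsilon$ and $\xi(x)\in\partial_{\epsilon(x)}f(x)$.*

*Proof.* Each point is the center of a ball $U$ on which $f$ is Lipschitz and such that $U\subset B(x,\epsilon(x))$ for every $x\in U$. Note that $\inf_U\epsilon>0$. The weak* closed convex hull $K$ of $\partial f(U)$ is weak* compact, and it lies in $\partial_{\epsilon(x)}f(x)$ for $x\in U$.

By (2.1), the function $x\mapsto\inf_{z\in U}(f(z)+\sigma_K(x-z))$ is a $K$-Lipschitz extension of $f|_U$ to $E$. Lemma 6, applied to this extension, supplies the hypothesis of Lemma 5. ∎

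LEMMA 8. *If $(g_0,\xi_0)$ is an $\epsilon$-pair on $\Omega$, there is a $C^1$ function $g$ on $\Omega$ with $|g-g_0|\le\epsilon$ and $\|g'-\xi_0\|\le4\epsilon$.*

*Proof.* Let $\epsilon_n=2^{-n}\epsilon$, and suppose that an $\epsilon_n$-pair $(g_n,\xi_n)$ has been chosen. By continuity and a partition of unity there is a positive continuous function $r\le\epsilon_{n+1}$ such that

$$\|\xi_n(y)-\xi_n(x)\|+\epsilon_n(y)\le2\epsilon_n(x)\quad\text{for }y\in\Omega\cap B(x,r(x)).$$

Then $\partial_{r(x)}g_n(x)\subset\xi_n(x)+2\epsilon_n(x)B^*$. Lemma 7, applied to $g_n$ and $r$, gives an $\epsilon_{n+1}$-pair with

$$|g_{n+1}-g_n|\le\epsilon_{n+1},\qquad\|\xi_{n+1}-\xi_n\|\le2\epsilon_n.$$

Both sequences converge locally uniformly. Their limits satisfy $|g-g_0|\le\epsilon$ and $\|\xi-\xi_0\|\le4\epsilon$, and $\xi$ is continuous. Apply Lebourg's mean value theorem [**1**, Section 2.3] to $g_n$ and pass to the limit. For $y$ near $x$ we get

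$$|g(y)-g(x)-\langle\xi(x),y-x\rangle|\le\|y-x\|\sup_{z\in[x,y]}\|\xi(z)-\xi(x)\|.$$

Hence $g'=\xi$. ∎

These lemmas lead to the following characterization.

THEOREM 5. *For a* WCG *Banach space $E$ the following are equivalent.*

(i) *$E$ is an Asplund space.*

(ii) *For every locally Lipschitz real function $f$ on an open set $\Omega\subset E$, and every positive continuous $\epsilon$ on $\Omega$, there is a $C^1$ function $g$ satisfying* (1.1).

(iii) *Every $L$-Lipschitz real function on $E$ is a uniform limit of $L$-Lipschitz $C^1$ functions.*

(iv) *Let $A\subset E$ be closed, let $f:A\to\mathbf R$, and let $G:A\to E^*$ be norm continuous. Suppose that for every $a\in A$,*

$$f(y)-f(z)-\langle G(a),y-z\rangle=o(\|y-z\|)\quad\text{as }y,z\to a\text{ in }A.$$

*Then $f$ has a $C^1$ extension $g$ to $E$ with $g'=G$ on $A$.*

*Proof.* We show that (i) implies (ii), that (ii) implies both (iii) and (iv), and that each of the last two implies (i).

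(i) ⇒ (ii). Apply Lemmas 7 and 8 with $\epsilon/4$ in place of $\epsilon$.

(ii) ⇒ (iii). We may assume that $L>0$. For $0<\delta<1$ let $\theta(t)=t-\delta\arctan t$, so that $0<\theta'<1$. The subgradients of $\theta\circ f$ at $y$ have norm at most $L\theta'(f(y))$. Choose a positive continuous $\epsilon\le\delta$ with

$$L\theta'(f(y))+\epsilon(x)\le L\quad\text{for }y\in B(x,\epsilon(x)).$$

Applying (ii) to $\theta\circ f$ gives a $C^1$ function $g$ with $\|g'\|\le L$ and $|g-f|\le3\delta$.

(ii) ⇒ (iv). We may assume that $A\neq\emptyset$. Let $\mathcal F(\mu)$ be the set of locally Lipschitz extensions $F$ of $f$ to $E$ such that $F-G(a)$ is $\mu$-Lipschitz near $a$, for each $a\in A$.

First we show that $\mathcal F(\mu)\ne\emptyset$ for every $\mu>0$. Each $a\in A$ has an open neighborhood $U_a$ such that, on $A\cap U_a$, the function $f-G(a)$ is $(\mu/3)$-Lipschitz and $\|G-G(a)\|\le\mu/3$. Extend $f|_{A\cap U_a}$ to a function $f_a$ on $E$ with $f_a-G(a)$ still $(\mu/3)$-Lipschitz. Combine the $f_a$, and the zero function on $E\setminus A$, by a Lipschitz partition of unity $(\psi_i)$. Call the result $F$. Near any $b\in A$,

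$$F-f(b)-\langle G(b),\cdot-b\rangle=\sum\psi_iw_i.$$

The sum is finite, and each $w_i$ is $(2\mu/3)$-Lipschitz and vanishes at $b$. Hence $F\in\mathcal F(\mu)$.

Next we construct a convergent sequence $F_n\in\mathcal F(2^{-n})$. Given $F_n$, choose $H\in\mathcal F(2^{-n-1})$, and put $u=H-F_n$ and $\mu=2^{1-n}$. The function $u$ vanishes on $A$. For each $a\in A$ it is $\mu$-Lipschitz on some ball $B(a,4r_a)$ with $r_a\le1$.

On $N=\bigcup_aB(a,r_a)$ the function $u$ is bounded by $\mu$, and it is $\mu$-Lipschitz. Indeed, let $x\in B(a,r_a)$ and $y\in B(b,r_b)$ with $r_b\le r_a$. Either $y\in B(a,4r_a)$, or else

$$\|x-y\|\ge3r_a\quad\text{and}\quad|u(x)|+|u(y)|\le2\mu r_a.$$

Extend $u|_N$ to a function $\tilde u$ on $E$ with the same two bounds, and set $F_{n+1}=F_n+\tilde u$. This function agrees with $H$ on $N$, so it belongs to $\mathcal F(2^{-n-1})$.

The limit $F$ of the $F_n$ belongs to every $\mathcal F(\mu)$. In particular $F'(a)=G(a)$, and the sets $\partial F(z)$ shrink to $G(a)$ in norm as $z\to a\in A$. Apply (ii) to $F$ on $E\setminus A$ with $\epsilon(x)=\operatorname{dist}(x,A)^2$, and put $g=f$ on $A$. The first part of (1.1) gives $g'(a)=G(a)$ for $a\in A$. The second part, together with the continuity of $G$, shows that $g'$ is continuous at $a$.

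(iii) or (iv) ⇒ (i). Either condition yields a nonzero $C^1$ function with bounded support. Under (iii), compose an approximation of the norm with a cutoff function. Under (iv), take $A=\{0\}\cup\{x:\|x\|\ge1\}$ and $G=0$, with $f(0)=1$ and $f=0$ elsewhere. A space carrying such a function is Asplund [**5**; **3**, Chapter II]. ∎

*Note.* Condition (i) does not depend on the norm. Hence in a WCG Asplund space (iii) holds for every equivalent norm, whether or not that norm is smooth.

**4. The continuous and directionally Lipschitz cases.** In infinite dimensions a continuous function need not be uniformly continuous on a neighborhood of each point. Its Lipschitz envelopes therefore do not suffice by themselves for Lemma 5. We combine the upper and lower envelopes by the lattice construction familiar from the Katětov–Tong insertion theorem [**16**].

*Proof of Theorem* 3. Put $\epsilon_0=\epsilon/4$. Each point of $\Omega$ is the center of a ball $U\subset\Omega$ on which $f$ is bounded and such that $U\subset B(x,\epsilon_0(x))$ for every $x\in U$. Let $K$ be the weak* closed convex hull of $\partial f(U)$. This set may be unbounded. By (2.1), $f$ is $K$-Lipschitz on $U$.

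Fix $k_0\in K$. For integers $n>\|k_0\|$ and $x\in E$ define

$$f_n(x)=\inf\{f(z)+\sigma_K(w-z)+n\|x-w\|:z\in U,\ w\in E\}.$$

The expression in braces is at least

$$f(z)+\langle k_0,x-z\rangle+(n-\|k_0\|)\|x-w\|.$$

When $w\in U$ it is also at least $f(w)$. The first bound shows that $f_n$ is finite. It is both $K$-Lipschitz and $n$-Lipschitz, and $f_n\le f$ on $U$. The two bounds and the continuity of $f$ show that $f_n$ increases pointwise to $f$ on $U$.

Applying the same construction to $-f$ and $-K$ gives $K$-Lipschitz, $n$-Lipschitz functions $f^n$ that decrease to $f$ on $U$. For $\delta>0$ put

$$h=\sup_n\ \min\{f_n+\delta,\ f^n-\delta\}\quad\text{on }U.$$

Clearly $h\le f+\delta$. Each point of $U$ has a neighborhood on which $f_m+\delta>f^m-\delta$ for some fixed $m$. There the $m$th term equals $f^m-\delta$, which is at least $f-\delta$ and dominates all later terms.

Thus $|h-f|\le\delta$, and locally the supremum is a finite maximum. It follows that $h$ is locally Lipschitz and that $\partial h(U)\subset K$.

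Apply Lemma 7 to $h$. Since $\delta$ is arbitrary, we get $(\epsilon_0/2)$-pairs on $U$ that approximate $f$ uniformly, with $\xi(x)\in K\subset\partial_{\epsilon_0(x)}f(x)$. Lemma 5 now gives an $\epsilon_0$-pair $(g_0,\xi_0)$ on $\Omega$ with

$$|g_0-f|\le\epsilon_0,\qquad\xi_0(x)\in\partial_{\epsilon_0(x)}f(x).$$

Lemma 8 completes the proof. ∎

A single sequence of smooth functions can now be used to test the conditions of Theorem 1 at all points and in all directions.

COROLLARY 1. *Let $f$ be a continuous real function on an open subset $\Omega$ of a* WCG *Asplund space $E$. There are $C^1$ functions $g_n$ converging uniformly to $f$ such that, for all $x\in\Omega$ and $y\in E$,*

$$f^+(x;y)=\limsup_{n\to\infty,\ x'\to x,\ y'\to y}\langle g_n'(x'),y'\rangle. \tag{4.1}$$

*In particular, $f$ is directionally Lipschitz at $x$ with respect to $y$ exactly when the right side is less than $+\infty$.*

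*Proof.* Take $g_n$ from Theorem 3 with $\epsilon=1/n$.

If $f^+(x;y)<M$, then $f^\uparrow(x';y')\le M$ for $(x',y')$ near $(x,y)$. Hence $\langle v,y'\rangle\le M$ for the nearby subgradients $v$, and also on their weak* closed convex hull. By (1.1), the right side of (4.1) is at most $M$.

Conversely, suppose that the right side is less than $M$. For $(x',y')$ near $(x,y)$, small $t>0$ and large $n$, the mean value theorem gives

$$g_n(x'+ty')-g_n(x')\le Mt.$$

Letting $n\to\infty$ shows that $f^+(x;y)\le M$. ∎

The same sequence recovers the generalized gradient wherever $f$ is locally Lipschitz.

COROLLARY 2. *In the setting of Corollary* 1, *if $f$ is Lipschitz near $x$, then*

$$\partial f(x)=\bigcap_{m\ge1}\overline{\operatorname{co}}^{\,*}\{g_n'(x'):n\ge m,\ x'\in\Omega\cap B(x,1/m)\}.$$

*Proof.* The sets on the right decrease, and by (1.1) they are weak* compact for large $m$. The support function of their intersection is therefore the limit of their support functions. By (4.1) this limit is $f^+(x;\cdot)$, which for a Lipschitz function is the support function of $\partial f(x)$. ∎
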